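# A Sharp Junta Theorem for Multi-Party Differentially-Private Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal, Mironov, Pandey, and Sahai determined the best accuracy with which two parties can privately compute a Boolean function that depends on both of them. It is attained by the AND gate. We determine how far their bound can be improved for functions that depend on all of $k$ parties.

We consider worst-case accuracy for total functions, and pure $\epsilon$-differential privacy of every input bit against all other parties, who are semi-honest, colluding, and computationally unbounded. Interaction is unrestricted. We prove the following:

- For one-bit inputs and fixed $\epsilon>0$, as $k\to\infty$ the best accuracy over all such functions is
$$\frac12+(1+o(1))\sinh(\epsilon/2)\sqrt{\frac{C}{2\pi\ln k}},$$
where $C$ is the Shannon capacity of randomized response, in nats. The AND of $k$ bits attains only $\frac12+\Theta(1/\sqrt k)$.
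- For $n$-bit inputs and $\epsilon$ bounded away from zero, the best accuracy is $\frac12+\Theta(\min\{1,\sqrt{ne^\epsilon/\log k}\})$.
- For fixed $\epsilon$, inputs of $\log_2k+O(\log\log k)$ bits suffice to attain the two-party bound exactly. From that length on, the bound cannot be improved at all.

## 1 Introduction

A trusted server can answer any yes-or-no question about its clients' data with $\epsilon$-differential privacy (DP) [DMNS06] and accuracy $\lambda/(1+\lambda)$, where $\lambda=e^\epsilon$. The number of clients plays no role. Goyal, Mironov, Pandey, and Sahai [GMPS13] showed that removing the server always has a cost. If a Boolean function depends on both inputs of a two-party protocol, its accuracy is at most
$$A(\lambda)=\frac{\lambda(\lambda^2+\lambda+2)}{(1+\lambda)^3},$$
and AND achieves this value.

Their bound extends to $k$ parties by merging all but one of them, but the resulting statement does not improve with $k$. Must accuracy degrade as more parties become relevant to the answer, and at what rate?

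**Non-degenerate Functions.** We call a function *non-degenerate* if it depends on the input of every party. For $k=2$ this is the non-triviality condition of [GMPS13]. We measure accuracy $(1+\gamma)/2$ by the *advantage* $\gamma$. For fixed $\epsilon$, the optimal advantage is $\Theta(1/\sqrt k)$ for the AND of $k$ bits, and is exponentially small for XOR [KOV14]. The two-party theorem suggests that AND should remain the easiest function. We show that the same advantage is available to functions of exponentially more parties, and we find the exact exponent.

### 1.1 Our Results

Let $\Gamma(k,n,\epsilon)$ be the supremum of the advantage over all non-degenerate functions of $k$ inputs of $n$ bits each, and over all $\epsilon$-DP protocols. Privacy is information-theoretic and holds for each bit against the coalition of all other parties (see Section 2). Throughout, we write
$$p=\frac1{1+\lambda},\qquad q=1-p,\qquad \rho=q-p,\qquad \chi=\frac{\rho}{\sqrt{pq}}=2\sinh(\epsilon/2),$$
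and $C=\ln2+p\ln p+q\ln q$.

**One-bit inputs.** Our main result gives the leading constant at every fixed privacy level.

**Theorem 1** *For every fixed $\epsilon>0$, as $k\to\infty$,*
$$\Gamma(k,1,\epsilon)=(1+o(1))\,\chi\sqrt{\frac{C}{2\pi\ln k}}.$$
*This advantage is achieved by randomized response followed by public post-processing.*

This is a junta theorem. As $\gamma\to0$, a function of one-bit inputs that is computable with advantage $\gamma$ depends on at most $\exp\big((1+o(1))\,C\chi^2/(2\pi\gamma^2)\big)$ parties, and the constant in the exponent is optimal.

**Longer inputs.** For $n$-bit inputs we obtain the order of magnitude in all three parameters.

**Theorem 2** *For all $k\ge2$, $n\ge1$, and $\epsilon>0$,*
$$\Gamma(k,n,\epsilon)\le\min\big\{1,\sqrt{n\lambda/\log_2k}\big\}.$$
*For every $\epsilon_0>0$ there is $c>0$ such that $\Gamma(k,n,\epsilon)$ is at least $c$ times this bound whenever $\epsilon\ge\epsilon_0$.*

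For example, with one-bit inputs, constant advantage requires $\epsilon\ge\ln\ln k-O(1)$, and $\epsilon=\ln\ln k$ suffices for some non-degenerate function. For fixed $\epsilon$, constant advantage requires $n=\Omega(\log k)$. At a length of that order the two-party bound becomes exact.

**Theorem 3** *Let $\epsilon>0$, $k\ge2$, and $R=\lceil 1/(p^2(\lambda-1))\rceil$. If $2^n\ge k(n+1)^{2R+2}$, then the best accuracy of an $\epsilon$-DP protocol for a non-degenerate $k$-party function is exactly $A(\lambda)$.*

We do not determine the leading constant for fixed $n\ge2$, or the least $n$ at which $A(\lambda)$ is attained.

### 1.2 Our Techniques

The extremal function in Theorem 1 is an addressing function. About $(\ln k)/C$ parties jointly hold an address, and each remaining party is named by a codeword. The function is true when the address equals a codeword and the named party holds a one. Below capacity, the noisy address singles out one candidate codeword. What remains is essentially an AND of logarithmically many bits.

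For the converse, fix a party and let $E$ be the set of assignments to the other parties on which its bit matters. Each edge leaving $E$ is an AND embedded on adjacent inputs, in the sense of [GMPS13]. Privacy limits the sensitivity of the function to about $s=\chi^2/(2\pi\gamma^2)$, so at most about $2s$ edges leave each point of $E$. An argument of Simon [Sim83] then gives $\ln k\le(2\ln2+o(1))s$. This has the right order. Our main task is to replace $2\ln2$ by $C$.

We first remove the factor two. This cannot be done from sensitivity alone, since Wegener [Weg85] showed that Simon's constant is tight. We use the fact that the expected output of a private protocol has few large second derivatives. It lets us match every point of $E$ with too many outgoing edges to a nearby point with correspondingly few. The average number of outgoing edges is therefore at most $(1+o(1))s$.

We then replace $\ln2$ by $C$ by applying noise to $E$ before measuring its size. Each outgoing edge costs at most $C$ nats of entropy. Because $\gamma$ tends to zero, we also need to show that the log-density of the noisy set is concentrated.

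**Related Work.** The closest result is that of Kairouz, Oh, and Viswanath [KOV14]. They proved that randomized response is optimal for any number of parties holding one bit each. This expresses the accuracy of a given function as a linear program of exponential size, but does not identify the best function or its accuracy. To our knowledge, $A(\lambda)$ was the best bound previously stated that covers all non-degenerate functions. Lower bounds for specific tasks, such as sums and inner products, appear in [BNO08, MMP+10]. Other sequels to [GMPS13] study the computational assumptions needed to exceed its bounds [KMS14, GKM+16, HMSS19].

Bounds on the number of relevant variables are classical for sensitivity [Sim83, Weg85] and for polynomial degree [NS94], with addressing functions as the standard examples. Ambainis and de Wolf [AdW14] encoded addresses by Hadamard codewords to settle the corresponding question for approximate degree and quantum queries. We borrow the idea of a coded address from them.

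## 2 Notation and Definitions

**Standard notation.** For a binary string $x$, let $x^j$ be $x$ with bit $j$ flipped, let $x^{jl}=(x^j)^l$, and let $|x|$ be its Hamming weight. Put $\Delta_jh(x)=h(x^j)-h(x)$. Entropies are in nats.

For $r\in(0,1)$, let $N_r(x)$ be obtained by flipping each bit of $x$ independently with probability $(1-r)/2$, and put $T_rg(x)=\mathbb E\,g(N_r(x))$. Let $C_r$ be the capacity of this channel on one bit, and let $\epsilon_r=\ln\frac{1+r}{1-r}$. *Randomized response* is the channel $N_\rho$, so $C_\rho=C$ and $\epsilon_\rho=\epsilon$.

**Interactive Setting.** Party $i\in[k]$ holds $x_i\in\{0,1\}^n$ and private coins, and follows the protocol. The transcript $\tau$ lists all messages, ranges over a finite set, and determines the output $\mathrm{out}(\tau)\in\{\pm1\}$. Grouping message probabilities by sender gives
$$\Pr[\tau\mid x]=\prod_{i=1}^k a_i(\tau,x_i),\qquad a_i\ge0.\tag{1}$$

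**Definition 1 (Privacy)** *A protocol is $\epsilon$-DP if $\Pr[\tau\mid x]\le\lambda\Pr[\tau\mid x']$ for all $\tau$ and all joint inputs $x,x'$ that differ in one bit.*

This is equivalent to protecting each party against the joint view of the others, even over private channels. The others see every message between them, and by (1) their coins reveal nothing further.

**Definition 2 (Advantage)** *Let $h(x)=\mathbb E[\mathrm{out}(\tau)\mid x]$. The protocol computes $f\colon(\{0,1\}^n)^k\to\{\pm1\}$ with advantage $\gamma>0$ if $f(x)h(x)\ge\gamma$ for every $x$.*

A bit $j$ is *sensitive* at $x$ if $f(x^j)\ne f(x)$. In that case
$$f(x)\,\Delta_jh(x)\le-2\gamma.\tag{2}$$

## 3 Tight Analysis for One-Bit Inputs

In this section $n=1$ and $\epsilon$ is fixed. We derive local constraints on $h$ (Section 3.1), use them to count embedded AND gates (Section 3.2), and deduce the bound on $k$ (Section 3.3). Section 3.4 gives the matching protocol.

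### 3.1 Differential privacy and derivatives

The first lemma is due to [KOV14]. We include its short proof.

**Lemma 1** *For every $\epsilon$-DP protocol on one-bit inputs, $h=T_\rho g$ for some $g\colon\{0,1\}^k\to[-1,1]$.*

**Proof:** Discard transcripts that never occur. By privacy, each vector $(a_i(\tau,0),a_i(\tau,1))$ is a non-negative combination of $(q,p)$ and $(p,q)$. Expanding (1) gives
$$\Pr[\tau\mid x]=\sum_zK(\tau,z)\Pr[N_\rho(x)=z]$$
with $K\ge0$. Summing over $\tau$ and using the invertibility of $T_\rho$, we get $\sum_\tau K(\tau,z)=1$ for all $z$. Take $g(z)=\sum_\tau\mathrm{out}(\tau)K(\tau,z)$. ∎

Part 3 of the next lemma is a version of the $2/\pi$ theorem of Boolean analysis (see [O'D14]).

**Lemma 2** *For every $\epsilon$-DP protocol on one-bit inputs and every $x$:*

1. $\sum_j(\Delta_jh(x))^2\le\chi^2$.
2. $\sum_{j<l}(\Delta_j\Delta_lh(x))^2\le\chi^4$.
3. *At most $(2/\pi+o(1))\chi^2/t^2$ indices $j$ satisfy $|\Delta_jh(x)|\ge t$. Here $o(1)$ tends to zero with $t$, at a rate depending only on $\epsilon$.*

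**Proof:** Let $Z=N_\rho(x)$ and $\ell_j=\frac{\rho}{pq}(\mathbf 1[Z_j\ne x_j]-p)$. The $\ell_j$ are independent and bounded, with mean zero and variance $\chi^2$. The likelihood ratio of $N_\rho(x^j)$ to $N_\rho(x)$ is $1+\ell_j$. Hence, for $j\ne l$,
$$\Delta_jh(x)=\mathbb E[g(Z)\ell_j],\qquad \Delta_j\Delta_lh(x)=\mathbb E[g(Z)\ell_j\ell_l].$$
Parts 1 and 2 follow from Bessel's inequality.

If $N$ indices satisfy $|\Delta_jh(x)|\ge t$, summing over them with suitable signs gives $Nt\le\mathbb E|\sum\pm\ell_j|$. By the central limit theorem and uniform integrability, the right side is $(\sqrt{2/\pi}+o(1))\chi\sqrt N$ as $N\to\infty$, uniformly in the signs. This proves Part 3, which is trivial for bounded $N$. ∎

### 3.2 Counting embedded AND gates

Suppose that a non-degenerate $f$ is computed with advantage $\gamma$, and set
$$s=\frac{\chi^2}{2\pi\gamma^2}.$$
Fix a party $i$. For $b\in\{0,1\}$, let $f_b$ and $h_b$ be the restrictions of $f$ and $h$ to $x_i=b$. Define
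$$E_i=\{x\in\{0,1\}^{[k]\setminus\{i\}}: f_0(x)\ne f_1(x)\}.$$
This set is non-empty. The *outer degree* $d(x)$ of a point $x$ in a set is the number of its neighbors outside the set.

**Lemma 3** *The average outer degree of $E_i$ is at most $(1+o(1))s$, where $o(1)$ tends to zero with $\gamma$ at a rate depending only on $\epsilon$.*

**Proof:** Fix $\eta\in(0,1/2)$, and put
$$\delta=\eta\gamma,\qquad t=2\gamma-2\delta,\qquad S=\frac{1+\eta}{(1-\eta)^2}\,s.$$
It suffices to bound the average by $(1+\eta)S$ for all small $\gamma$. Implicit constants below depend only on $\epsilon$ and $\eta$. Note that $\delta^{-2}=O(s)$.

For $x\in E_i$ and $b\in\{0,1\}$, define the following sets of directions $j\neq i$:
$$\begin{aligned}
J_b(x)&=\{j: f_b(x^j)\ne f_b(x),\ f_{1-b}(x^j)=f_{1-b}(x)\},\\
L_b(x)&=\{j:|\Delta_jh_b(x)|\ge t\},\\
Q_b(x)&=J_b(x)\setminus L_{1-b}(x),\\
U_b(x)&=L_b(x)\setminus(J_0(x)\cup J_1(x)).
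\end{aligned}$$
The sets $J_0(x)$ and $J_1(x)$ are disjoint, and $d(x)=|J_0(x)|+|J_1(x)|$. By (2), $J_b(x)\subseteq L_b(x)$. Together with Lemma 2(3), this gives
$$S\ge|L_b(x)|=d(x)-|Q_{1-b}(x)|+|U_b(x)|.$$
Call $x$ *heavy* if $d(x)\ge(1+\eta)S$. A heavy point satisfies
$$|Q_{1-b}(x)|\ge|U_b(x)|+\eta S\qquad(b=0,1).\tag{3}$$

**Partners.** Let $x$ be heavy and $(j,l)\in Q_0(x)\times Q_1(x)$. Call a direction $v$ *exceptional* for this pair if $v\in\{j,l\}$, or if
$$|\Delta_vh_b(x^{jl})-\Delta_vh_b(x)|>\delta\quad\text{for some }b.$$
We say that $x^{jl}$ is a *partner* of $x$ if

- (a) $|\Delta_j\Delta_lh_b(x)|\le\delta$ for both $b$, and
- (b) at most $\sigma=\sqrt s+2$ directions are exceptional.

**Claim 1.** *A heavy point $x$ has at least $|Q_0(x)||Q_1(x)|-O(s^{3/2})$ partners.*

Distinct pairs give distinct points. By Lemma 2(2), only $O(s)$ pairs violate (a). For $v\notin\{j,l\}$,
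$$\Delta_vh_b(x^{jl})-\Delta_vh_b(x)=\Delta_j\Delta_vh_b(x)+\Delta_l\Delta_vh_b(x^j).$$
By Lemma 2(2) at $x$, the first term exceeds $\delta/2$ in absolute value for $O(s)$ pairs $(j,v)$. By the same bound at $x^j$, for each $j$ the second term does so for $O(s)$ pairs $(l,v)$. Since $|Q_b(x)|\le S$, there are $O(s^2)$ triples $(j,l,v)$ in which $v\notin\{j,l\}$ is exceptional. So $O(s^{3/2})$ pairs violate (b).

**Claim 2.** *If $x'=x^{jl}$ is a partner of $x$, then $f_b(x')=-f_b(x)$ for both $b$. In particular, $x'\in E_i$.*

We have $f_0(x^j)=-f_0(x)$. Since $l\notin L_0(x)$, condition (a) gives $|\Delta_lh_0(x^j)|<t+\delta<2\gamma$. By (2), $f_0(x')=f_0(x^j)$. The argument for $f_1$ is symmetric.

**Claim 3.** *If $x'$ is a partner of $x$, then $d(x)+d(x')\le2S+2\sigma$.*

Let $v\in J_b(x')$ be non-exceptional. By (2) and Claim 2, $f_b(x)\Delta_vh_b(x')\ge2\gamma$, and so $f_b(x)\Delta_vh_b(x)\ge2\gamma-\delta$. This exceeds $t$ and has the wrong sign for $v$ to lie in $J_b(x)$. Therefore
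$$v\in L_b(x)\setminus J_b(x).\tag{4}$$
It follows that $|J_b(x)|+|J_b(x')|\le S+\sigma$. Now sum over $b$.

**Claim 4.** *If $x'$ is a partner of $x$, then $x'$ is a partner of at most $(|U_0(x)|+\sigma)(|U_1(x)|+\sigma)$ heavy points.*

Consider the following sets, which depend only on $x'$:
$$W_b=\{v\in J_b(x'):|\Delta_vh_{1-b}(x')|<t+\delta\}.$$
Suppose that $x'=y^{jl}$ is a partner of a heavy point $y$, with $j\in Q_0(y)$ and $l\in Q_1(y)$. Flipping $j$ takes $x'$ to $y^l$. By Claim 2, this changes $f_0$ and preserves $f_1$. Also, $|\Delta_jh_1(x')|=|\Delta_jh_1(y^l)|<t+\delta$ by (a). Thus $j\in W_0$, and likewise $l\in W_1$. There are therefore at most $|W_0||W_1|$ choices of $y$.

Now let $v\in W_b$ be non-exceptional for the pair leading from $x$ to $x'$. Then (4) holds. Moreover, $|\Delta_vh_{1-b}(x)|<t+2\delta=2\gamma$, so $v\notin J_{1-b}(x)$. Hence $v\in U_b(x)$, and $|W_b|\le|U_b(x)|+\sigma$.

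**The matching.** Take $\gamma$ small enough that $\sigma<\eta S$. By Claim 3, no partner is heavy. Consider the bipartite graph joining heavy points to their partners. By (3) and Claims 1 and 4, for small $\gamma$ every heavy $x$ has a partner, and each of its partners $x'$ satisfies
$$\begin{aligned}
\deg(x)&\ge(|U_0(x)|+\eta S)(|U_1(x)|+\eta S)-O(s^{3/2})\\
&\ge(|U_0(x)|+\sigma)(|U_1(x)|+\sigma)\ \ge\ \deg(x').
\end{aligned}$$
Give the edge $(x,x')$ weight $1/\deg(x)$. The total weight is one at each heavy point and at most one at each partner. Hall's condition follows, so some matching covers all heavy points.

By Claim 3, each matched pair has average outer degree at most $S+\sigma\le(1+\eta)S$. Unmatched points of $E_i$ are not heavy, so they obey the same bound. ∎

### 3.3 From outer degree to capacity

We next show that a function which is noticeably large near every point of a set of small outer degree cannot be too small on average. The proof begins with a noisy variant of the usual entropy proof of the edge-isoperimetric inequality. See [BLM13] for that proof and for the Efron–Stein inequality.

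**Lemma 4** *Let $E\subseteq\{0,1\}^m$ be non-empty with average outer degree at most $D$, and let $r\in(0,1)$. Suppose that $\phi\colon\{0,1\}^m\to[0,1]$ satisfies $T_r\phi\ge\gamma>0$ on $E$. Then*
$$2^{-m}\sum_z\phi(z)^2\ge\frac{\gamma^2e^{-M}}{4M^2},\qquad\text{where } M=C_rD+\epsilon_r\sqrt{D/\gamma}+2.$$

**Proof:** Let $X$ be uniform on $E$, let $Z=N_r(X)$, and put $\Lambda(z)=\ln(2^m\Pr[Z=z])$. Write $d_j=\Pr[X^j\notin E]$, so that $\sum_jd_j\le D$. Given the other bits $X_{-j}$, the bit $X_j$ is determined with probability $d_j$ and is uniform otherwise.

**Mean.** By the chain rule and data processing,
$$H(Z)\ge\sum_jH(Z_j\mid Z_{-j})\ge\sum_jH(Z_j\mid X_{-j})=\sum_j(\ln2-C_rd_j).$$
Thus $\mathbb E\Lambda(Z)\le C_rD$. Put $\Lambda^+=\max(\Lambda,0)$. Since $\Lambda^+\le\Lambda+e^{-\Lambda}$ and $\mathbb Ee^{-\Lambda(Z)}=1$, we obtain $\mathbb E\Lambda^+(Z)\le C_rD+1$.

**Variance.** Let $b_j=\mathbb E[(-1)^{X_j}\mid Z_{-j}]$. Conditioning further on $X_{-j}$ and applying Jensen's inequality gives $\mathbb Eb_j^2\le d_j$. By convexity in $|b_j|\in[0,1]$,
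$$|\Lambda(Z)-\Lambda(Z^j)|=\ln\frac{1+r|b_j|}{1-r|b_j|}\le\epsilon_r|b_j|.$$
Let $V(x)$ be the variance of $\Lambda^+(Z)$ given $X=x$. Under this conditioning the bits of $Z$ are independent. The Efron–Stein inequality, averaged over $x$, yields
$$\mathbb EV(X)\le\frac14\sum_j\epsilon_r^2\,\mathbb Eb_j^2\le\frac{\epsilon_r^2D}4.$$

**Change of measure.** Put $\psi(x)=\mathbb E[\Lambda^+(Z)\mid X=x]+\sqrt{2V(x)/\gamma}$. Then $\psi\ge0$ and $\mathbb E\psi(X)\le M-1$. By Markov's inequality, $\psi(X)\le M$ with probability at least $1/M$. Whenever $\psi(x)\le M$, Chebyshev's inequality gives $\Pr[\Lambda(Z)>M\mid X=x]\le\gamma/2$. As $\mathbb E[\phi(Z)\mid X=x]\ge\gamma$ for every $x\in E$, it follows that
$$\mathbb E\big[\phi(Z)\mathbf 1[\Lambda(Z)\le M]\big]\ge\frac{\gamma}{2M}.$$
By Cauchy–Schwarz and the definition of $\Lambda$,
$$\frac{\gamma^2}{4M^2}\le\mathbb E\big[\phi(Z)^2\mathbf 1[\Lambda(Z)\le M]\big]\le e^M2^{-m}\sum_z\phi(z)^2.\qquad∎$$

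**Proof of the upper bound in Theorem 1:** Let a non-degenerate $f$ be computed with advantage $\gamma$, and write $h=T_\rho g$. Fix $r\in(\rho,1)$ and set $G=T_{\rho/r}\,g$, so that $h=T_rG$. For each party $i$, let $\phi_i=|\Delta_iG|/2$. This is a $[0,1]$-valued function of the other $k-1$ bits. For $x\in E_i$,
$$2\gamma\le|h_1(x)-h_0(x)|\le2r\,T_r\phi_i(x).$$
So Lemma 4 applies to $E_i$ and $\phi_i$. By Lemma 3 we may take $D=(1+o(1))s$ for every $i$. Since $\sqrt{D/\gamma}=O(s^{3/4})$, this gives $M=(C_r+o(1))s$.

Summing over $i$ and expanding in the Fourier basis under the uniform distribution,
$$k\cdot\frac{\gamma^2e^{-M}}{4M^2}\le\sum_i\mathbb E\phi_i^2=\sum_{I\subseteq[k]}|I|(\rho/r)^{2|I|}\hat g(I)^2\le\max_{a\ge0}\,a(\rho/r)^{2a}.$$
The last quantity depends only on $\epsilon$ and $r$. Hence $\ln k\le(C_r+o(1))s$. As $r$ can be taken arbitrarily close to $\rho$,
$$\ln k\le(1+o(1))\frac{C\chi^2}{2\pi\gamma^2}\qquad(\gamma\to0).$$
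For every fixed $\eta>0$ and all large $k$, this rules out $\gamma=(1+\eta)\chi\sqrt{C/(2\pi\ln k)}$. ∎

### 3.4 Analysis of the coded addressing function

We use two elementary procedures.

**Centering.** Suppose that a protocol *accepts* (outputs $+1$) with probability at least $P$ on $f^{-1}(+1)$, and at most $P'<P$ on $f^{-1}(-1)$. Let $\mu=P+P'-1$. With probability $|\mu|/(1+|\mu|)$, replace the output by $-\mathrm{sign}(\mu)$. This preserves privacy and gives advantage
$$\frac{P-P'}{1+|\mu|}\ge\frac{P-P'}2.\tag{5}$$

**The threshold test.** To compare $m+1$ bits with a target string, apply randomized response and accept if at most $w$ reported bits disagree with the target. Let $B\sim\mathrm{Bin}(m,p)$. The target is accepted with probability $P_0=\Pr[B+\mathrm{Bern}(p)\le w]$. Every other string is accepted with probability at most $P_1=\Pr[B+\mathrm{Bern}(q)\le w]$, and
$$P_0-P_1=\rho\Pr[B=w].\tag{6}$$
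For $w=\lfloor pm\rfloor$, both probabilities tend to $1/2$, and Stirling's formula gives
$$P_0-P_1=(1+o(1))\frac{\chi}{\sqrt{2\pi m}}.\tag{7}$$
Together with Lemma 2(3), this shows that the optimal advantage for the AND of $k$ bits is $(1+o(1))\chi/\sqrt{2\pi k}$.

Given distinct words $c_1,\dots,c_N\in\{0,1\}^m$, define a function of $x\in\{0,1\}^m$ and $y\in\{0,1\}^N$ by
$$f(x,y)=+1\iff x=c_a\text{ and }y_a=1\text{ for some }a.\tag{8}$$
It depends on all $m+N$ bits, as one sees at the inputs where $x=c_a$ and $y$ is the $a$th unit vector.

The protocol must also be correct when $x$ is far from every codeword. We therefore need a property of the code that holds for all $x$. Let $\beta(x,c)=\Pr[\,|N_\rho(x)\oplus c|\le pm\,]$.

**Lemma 5** *Fix $\eta\in(0,C)$. For all large $m$ and all $1\le N\le e^{(C-\eta)m}$, there are words $c_1,\dots,c_N$ at pairwise distance greater than $pm$ such that every $x\in\{0,1\}^m$ satisfies*
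$$\sum_{a:\ |x\oplus c_a|\ge pm/2}\beta(x,c_a)\le\frac1m.$$

**Proof:** Choose $2N$ independent uniform words. Fix $x$, and let $Y$ be the displayed sum over these words. A ball of radius $pm$ has density at most $e^{-Cm}$, so $\mathbb EY\le2e^{-\eta m}$.

The mean of $|N_\rho(x)\oplus c|$ is $pm+\rho|x\oplus c|$. By Hoeffding's inequality, each term of $Y$ is at most $\theta=e^{-\rho^2p^2m/2}$. Using $e^u\le1+2u$ on $[0,1]$, we get $\mathbb Ee^{Y/\theta}\le e^{2\mathbb EY/\theta}$. Therefore
$$\Pr[Y>1/m]\le\exp\big(-(1/m-4e^{-\eta m})/\theta\big)=o(2^{-m}).$$
So with probability $1-o(1)$ the inequality holds for all $x$.

Delete every word that is within distance $pm$ of another. Each word is deleted with probability at most $2e^{-\eta m}$, so at least $N$ survive with probability $1-o(1)$. Keep $N$ of them. Deletions only decrease the sums. ∎

**Proof of the lower bound in Theorem 1:** Take $m=\lceil\ln k/(C-\eta)\rceil$ and $N=k-m$. Let $f$ be the function (8) for the code of Lemma 5. All parties apply randomized response, producing $(\tilde x,\tilde y)$. Accept if, for some $a$, the string $(\tilde x,\tilde y_a)$ is within distance $w=\lfloor pm\rfloor$ of $(c_a,1)$.

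If $f(x,y)=+1$, the acceptance probability is at least $P_0$. Suppose that $f(x,y)=-1$. At most one index $a$ has $|x\oplus c_a|<pm/2$. For that index $(x,y_a)\ne(c_a,1)$, so it causes acceptance with probability at most $P_1$. All other indices together contribute at most $1/m$.

By (5) and (7), the centered protocol has advantage
$$(1+o(1))\frac{\chi}{\sqrt{2\pi m}}=(1+o(1))\,\chi\sqrt{\frac{C-\eta}{2\pi\ln k}}.$$
Since $\eta$ is arbitrary, the theorem follows. ∎

## 4 Longer Inputs

### 4.1 The order of the optimal advantage

**Proof of Theorem 2:** The upper bound follows Simon's argument [Sim83]. Let a non-degenerate $f$ be computed with advantage $\gamma$. Let $s_0\ge1$ be the largest number of parties that own a sensitive bit at a single input. At such an input, select one bit per party, sensitive whenever possible, and fix all other bits. This leaves an $\epsilon$-DP protocol on one-bit inputs. By Lemma 2(1) and (2),
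$$s_0\le\frac{\chi^2}{4\gamma^2}\le\frac{\lambda}{4\gamma^2}.$$

For each party $i$, choose one of its bits on which $f$ depends. Let $E_i$ be the set of assignments to the other $kn-1$ bits at which this bit is sensitive. A direction that leaves $E_i$ is sensitive for one of the two values of the chosen bit, so all outer degrees are at most $2s_0n$. For $X$ uniform on $E_i$,
$$H(X)\ge\sum_jH(X_j\mid X_{-j})\ge(kn-1-2s_0n)\ln2.$$
Hence party $i$ owns a sensitive bit on at least a $4^{-s_0n}$ fraction of inputs. Summing over parties gives $k\le s_04^{s_0n}$. Thus $\log_2k\le3s_0n\le n\lambda/\gamma^2$. Also $\gamma\le1$, which proves the upper bound.

For the lower bound, let all constants depend only on $\epsilon_0$. By Chebyshev's inequality, the most likely value of $\mathrm{Bin}(u,p')$ has probability $\Omega(1/\sqrt{1+up'})$. Run the threshold test on $u+1$ bits at privacy level $\epsilon-\epsilon_0/2$, using this value as the threshold. Its flip probability $p'$ is $O(1/\lambda)$ and is bounded away from $1/2$. By (6), its acceptance gap is
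$$\Omega\big(\min\{1,\sqrt{\lambda/u}\}\big).\tag{9}$$
For bounded $k$, the AND of the parties' first bits therefore has constant advantage. So assume that $k$ is large.

By the noisy-channel coding theorem, for some $m=\Theta(\log k)$ there are $k$ words of length $m$ that can each be decoded from $(\epsilon_0/2)$-DP randomized response with error at most $1/m$. Split the $m$ address bits into $u=\lceil m/n\rceil$ non-empty blocks of at most $n$ bits, one block per party. The first bits of the other $N=k-u$ parties form $y$. Let $f$ be the function (8) for $N$ of these words. The protocol has two rounds:

1. The address parties release their address bits by $(\epsilon_0/2)$-DP randomized response. The result is publicly decoded to an index $a\in[N]$.
2. Each address party computes a bit saying whether its block agrees with $c_a$. The threshold test at level $\epsilon-\epsilon_0/2$ checks whether these $u$ bits and $y_a$ all equal one.

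The protocol is $\epsilon$-DP by composition. If $f=-1$, some tested bit is zero, whichever index was decoded. If $f=+1$, all tested bits are one except with probability $1/m$. Since $u\le m$, this loss is of lower order than (9). Centering and the bound $u\le m/n+1$ give advantage $\Omega(\min\{1,\sqrt{n\lambda/\log k}\})$. ∎

### 4.2 Attaining the two-party bound

We use the following result of [GMPS13]. If a Boolean function of two parties depends on both inputs, then every $\epsilon$-DP protocol for it has accuracy at most the larger of $A(\lambda)$ and $(1+\lambda^2)/(1+\lambda)^2$. The first value exceeds the second by $(\lambda-1)/(1+\lambda)^3$.

**Proof of Theorem 3:** Merge parties $2,\dots,k$ into one, and pad the shorter input with unused bits. The cited result bounds the accuracy by $A=A(\lambda)=q^2+2p^2q$.

For the protocol, a greedy choice gives $k-1$ words in $\{0,1\}^n$ at pairwise distance at least $2R+3$, because a ball of radius $2R+2$ has at most $(n+1)^{2R+2}$ points. Let $f$ be the function (8), where party 1 holds $x$ and the other parties' first bits form $y$.

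The other parties release $\tilde y=N_\rho(y)$, and party 1 then announces the output. The balls of radius $R+1$ around the codewords are disjoint. Outside these balls, party 1 accepts with probability $p$. Near $c_a$, it accepts with the following probabilities, which are those of an optimal two-party AND protocol:

| | $\tilde y_a=1$ | $\tilde y_a=0$ |
|---|---|---|
| $x=c_a$ | $q+p^2$ | $pq$ |
| $x$ adjacent to $c_a$ | $p+pq$ | $p^2$ |

As the distance from $c_a$ grows from $1$ to $R+1$, the probability moves linearly from its value in the second row to $p$.

**Privacy.** Only party 1 needs checking. Fix $\tilde y$. The table is obtained by applying randomized response to the bit $\mathbf 1[x=c_a]$, and then accepting with probability $1$, $p$, or $0$ according to whether two, one, or none of the two noisy bits equal one. So the two rows satisfy the privacy constraint.

Away from the codewords, the acceptance probability lies in $[p^2,1-q^2]$, so both outputs have probability at least $p^2$. Between adjacent non-codewords, these probabilities change by at most $1/R\le p^2(\lambda-1)$. Their ratios are therefore at most $\lambda$.

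**Accuracy.** If $x=c_a$ and $y_a=1$, the acceptance probability is $q(q+p^2)+p^2q=A$. If $x=c_a$ and $y_a=0$, or if $x$ is adjacent to $c_a$ and $y_a=1$, it is $pq+pq^2+p^3=1-A$. If $x$ is adjacent to $c_a$ and $y_a=0$, it is smaller.

At every other input, the acceptance probability is a convex combination of $p$ and a value that is at most $1-A$. Since $A\le q$, we have $p\le1-A$. The protocol is thus correct with probability at least $A$ on every input. ∎

## References

[AdW14] A. Ambainis and R. de Wolf. How low can approximate degree and quantum query complexity be for total Boolean functions? *Computational Complexity*, 23(2), 2014.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[BNO08] A. Beimel, K. Nissim, and E. Omri. Distributed private data analysis: Simultaneously solving how and what. In *CRYPTO*, 2008.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

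[GKM+16] V. Goyal, D. Khurana, I. Mironov, O. Pandey, and A. Sahai. Do distributed differentially-private protocols require oblivious transfer? In *ICALP*, 2016.

[GMPS13] V. Goyal, I. Mironov, O. Pandey, and A. Sahai. On the geometry of two-party differentially-private protocols. Manuscript. Conference version: Accuracy-privacy tradeoffs for two-party differentially private protocols. In *CRYPTO*, 2013.

[HMSS19] I. Haitner, N. Mazor, R. Shaltiel, and J. Silbak. Channels of small log-ratio leakage and characterization of two-party differentially private computation. In *TCC*, 2019.

[KMS14] D. Khurana, H. K. Maji, and A. Sahai. Black-box separations for differentially private protocols. In *ASIACRYPT*, 2014.

[KOV14] P. Kairouz, S. Oh, and P. Viswanath. Differentially private multi-party computation: Optimality of non-interactive randomized response. arXiv:1407.1546, 2014.

[MMP+10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

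[NS94] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Sim83] H.-U. Simon. A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. In *FCT*, 1983.

[Weg85] I. Wegener. The critical complexity of all (monotone) Boolean functions and monotone graph properties. *Information and Control*, 67, 1985.
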